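\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\def\vb{{\bm b}} \def\vv{{\bm v}} \def\vw{{\bm w}} \def\vx{{\bm x}} \def\vy{{\bm y}} \def\vz{{\bm z}}
\def\mA{{\bm A}} \def\mB{{\bm B}} \def\mC{{\bm C}} \def\mF{{\bm F}} \def\mG{{\bm G}} \def\mI{{\bm I}}
\def\mM{{\bm M}} \def\mQ{{\bm Q}} \def\mR{{\bm R}} \def\mT{{\bm T}} \def\mY{{\bm Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Fourth-Moment Proof of the Over-Parameterized\\ Gibbs-Based BIC Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs-based Bayesian Information Criterion (BIC) penalizes a model by the KL divergence between its posterior and its prior. Chen, Bu and Wornell found the limit of this penalty for over-parameterized random feature models by invoking the spectral theory of nonlinear random matrices. We give a short, self-contained proof of their theorem. Its main step is to compute the fourth moment of the inner product of two feature vectors, which is a sum of i.i.d.\ terms once the two inputs are fixed. This moment has the Gaussian value to leading order, and expanding one square shows that quadratic forms in the features concentrate. A rank-one update and an elementary integral then give the formula, with almost sure convergence. The proof uses no spectral limit theorem and no smoothness or approximation of the activation function.
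\end{abstract}

\section{Introduction}

The classical BIC approximates the marginal likelihood of a model with $p$ parameters when $p$ is fixed and the sample size $n$ grows. The approximation breaks down when $p$ is comparable to $n$. Chen, Bu and Wornell \cite{cbw} address this by using the KL divergence between the Gibbs posterior and the prior as the penalty. Their main result \cite[Theorem 3]{cbw} evaluates this penalty for the random feature (RF) model when $n$, $p$ and the input dimension $d$ grow proportionally.

The difficulty is that the entries of the feature matrix are nonlinear functions of shared random vectors, and so are dependent. In \cite{cbw} it is handled by two citations: the limiting spectrum comes from \cite{pw}, and two transforms of the Marchenko--Pastur law come from \cite{tv}.

We replace both by a direct argument, based on the fact that the feature matrix has i.i.d.\ rows given the first-layer weights and i.i.d.\ columns given the inputs. Our contributions are these:
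\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Using the independence of the columns, we estimate two scalar moments of a pair of rows (Proposition~\ref{prop:moments}).
\item Using the independence of the rows, we show in a few lines that these two moments control every bounded quadratic form of a row (Proposition~\ref{prop:quad}).
\item We deduce \cite[Theorem 3]{cbw} in full, including almost sure convergence and the closed form (Theorem~\ref{thm:main}). The proof needs only sixteen moments of the activation and $p=o(d^2)$.
\end{enumerate}

\paragraph{Related Work}
The limiting spectrum of the RF matrix was derived by Pennington and Worah \cite{pw} with the moment method. Benigni and P\'ech\'e \cite{bp} proved it for analytic activations and sub-Gaussian entries by graph enumeration and polynomial approximation. Piccolo and Schr\"oder \cite{ps} treated smooth activations by a cumulant expansion. Another approach \cite{llc,fw} applies concentration of measure to Lipschitz activations. Polynomial scalings of the dimensions are studied in \cite{hlm}, and local laws that cover RF models are proved in \cite{fmpw,mm}.

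The passage from quadratic forms to the Marchenko--Pastur equation is classical \cite{mp,bz}, and we follow Yaskov's short version of it \cite{yaskov}. Concentration through rank-one changes and bounded differences is also known \cite{gl}, as is the expression of a log determinant as an integral of resolvent traces \cite{tv}. We include proofs of these steps and claim no novelty for them.

Closest to our main step is the work of Tan \cite{tan} on the Welch bounds and of Tan and Vershynin \cite{tanv} on testing for Gaussianity. They express the distance between a moment tensor and its rotation-invariant counterpart through the inner product of two independent copies. Our identity \eqref{eq:square} is a version of theirs. What we add is to use it for quadratic forms of random features, and to evaluate it by exchanging the roles of inputs and weights. We are not aware of an earlier proof along these lines.

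\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. The dimensions $p$ and $d$ are functions of $n$, and limits are taken as $n\to\infty$. The models for different $n$ live on one probability space and may be coupled in any way. The letter $K$ denotes a deterministic constant that is independent of $n$ and may change from line to line.

\subsection{Random Feature Model and Gibbs Posterior}

Let the inputs $\vx_1,\dots,\vx_n$ and the columns $\mF_1,\dots,\mF_p$ of $\mF\in\R^{d\times p}$ be independent $\mathcal N(0,\mI_d)$ vectors. For an activation function $f$, define
\[
B_{ij}\triangleq f\big(\langle \vx_i,\mF_j\rangle/\sqrt d\big),\qquad \mM\triangleq \mB^\top\mB/n .
\]
Fix $\lambda,\sigma>0$, and let $\mY\in\R^n$ be any vector of labels. The prior is $\pi=\mathcal N(0,\frac{\sigma^2}{\lambda n}\mI_p)$, and the Gibbs posterior $P^*_{\hat W|S}$ given the training set $S$ has density proportional to $\pi(\vw)\exp(-\|\mY-\mB\vw\|^2/(2\sigma^2))$. Completing the square gives
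\[
P^*_{\hat W|S}=\mathcal N\Big(\hat W_\lambda,\ \frac{\sigma^2}{\lambda n}(\mI_p+\mM/\lambda)^{-1}\Big),\qquad
\hat W_\lambda=(\lambda n\mI_p+\mB^\top\mB)^{-1}\mB^\top\mY .
\]
For $t>0$, put
\[
g_n(t)\triangleq\frac1n\tr\big[\mI_p-(\mI_p+t\mM)^{-1}\big],\qquad
L_n(t)\triangleq\frac1n\log\det(\mI_p+t\mM).
\]
The formula for the KL divergence between two Gaussians then reads
\begin{equation}\label{eq:kl}
\frac1n D(P^*_{\hat W|S}\|\pi)-\frac{\lambda}{2\sigma^2}\|\hat W_\lambda\|^2
=\frac12L_n(1/\lambda)-\frac12g_n(1/\lambda).
\end{equation}

\subsection{Assumptions}

Let $\varepsilon\sim\mathcal N(0,1)$. The hypotheses of \cite[Theorem 3]{cbw} are that $p/d\to r_1$ and $n/d\to r_2$ with $r_1,r_2\in(0,\infty)$, that $f(\varepsilon)$ has finite moments of all orders, and that
\[
\E[f(\varepsilon)]=0,\qquad \E[f(\varepsilon)^2]=1,\qquad \E[f'(\varepsilon)]=0 .
\]
Integration by parts gives $\E[f'(\varepsilon)]=\E[\varepsilon f(\varepsilon)]$, whether $f$ is locally absolutely continuous or $f'$ is read as a distribution. These hypotheses therefore imply the following one, with $r=r_1/r_2$. It is in force for the rest of the paper.

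\begin{assumption}\label{ass}
We have $p/n\to r\in(0,\infty)$ and $p/d^2\to0$. The function $f$ is Borel measurable, and
\[
\E[f(\varepsilon)]=\E[\varepsilon f(\varepsilon)]=0,\qquad \E[f(\varepsilon)^2]=1,\qquad \E[f(\varepsilon)^{16}]<\infty .
\]
\end{assumption}

\subsection{Standard Tools}

If $\xi_1,\dots,\xi_m$ are i.i.d.\ and centered, with the required moments, then expanding the powers gives
\begin{equation}\label{eq:iid}
\E\Big(\sum_{j}\xi_j\Big)^4=m\,\E\xi_1^4+3m(m-1)(\E\xi_1^2)^2,\qquad
\E\Big(\frac1m\sum_j\xi_j\Big)^{2k}=O(m^{-k}).
\end{equation}
In the second statement, the integer $k\ge1$ and the law of $\xi_1$ are fixed. We also use the bounded differences inequality.

\begin{lemma}[McDiarmid \cite{mcd}]\label{lem:mcd}
Let $U$ be a function of $N$ independent random elements that changes by at most $c$ when any one of them is replaced. Then $\mathbb P(|U-\E U|\ge s)\le2\exp(-2s^2/(Nc^2))$ for all $s>0$.
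\end{lemma}

\section{Quadratic Forms of Random Features}\label{sec:quad}

The entries of $\mB$ need not be integrable, so we first discard inputs of atypical length. With $f$ applied entrywise, define
\[
\vb(\vx)\triangleq f\big(\mF^\top\vx/\sqrt d\big)\cdot\bm 1\big\{\tfrac12\le\|\vx\|^2/d\le\tfrac32\big\}\in\R^p .
\]
By Markov's inequality and \eqref{eq:iid} with $k=6$, the probability that the indicator vanishes at one of $\vx_1,\dots,\vx_n$ is $O(nd^{-6})=O(n^{-2})$. By the Borel--Cantelli lemma, almost surely the rows of $\mB$ equal $\vb(\vx_1),\dots,\vb(\vx_n)$ for all large $n$. \emph{From now on $\mB$ denotes the matrix with these rows}, and $\mM$, $g_n$, $L_n$ are defined from it. This changes no almost sure limit.

\subsection{Moments of Two Rows}

Let $\vx,\vx'\sim\mathcal N(0,\mI_d)$ be independent of each other and of $\mF$, and write $\vb=\vb(\vx)$ and $\vb'=\vb(\vx')$. Given $\vx$ and $\vx'$, both $\|\vb\|^2$ and $\langle\vb,\vb'\rangle$ are sums of $p$ i.i.d.\ terms, which makes their moments easy to estimate.

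\begin{proposition}[proved in Appendix~\ref{app:moments}]\label{prop:moments}
We have
\[
\E\big(\|\vb\|^2-p\big)^2=o(p^2),\qquad \E\langle\vb,\vb'\rangle^4\le(3+o(1))\,p^2 .
\]
\end{proposition}

\subsection{Comparison with a Gaussian Vector}

For two independent standard Gaussian vectors in $\R^p$, the fourth moment of the inner product is $3p(p+2)$. Matching this value to leading order forces the fourth moment tensor of $\vb$, given $\mF$, to lie within $o(p)$ of the Gaussian one in mean square. This is the accuracy needed for quadratic forms.

\begin{proposition}[proved in Appendix~\ref{app:quad}]\label{prop:quad}
Let $\mA$ be a random symmetric $p\times p$ matrix such that $\|\mA\|_{\mathrm{op}}\le1$ and $\vx$ is independent of $(\mA,\mF)$. Then, uniformly in $\mA$,
\[
\E\big|\vb^\top\mA\vb-\tr\mA\big|=o(p).
\]
\end{proposition}

\section{KL Penalty for the Over-Parameterized RF Model}

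The limit is expressed through the two functions used in \cite{cbw}:
\begin{align*}
\mathcal F(\gamma,r)&\triangleq\Big(\sqrt{\gamma(1+\sqrt r)^2+1}-\sqrt{\gamma(1-\sqrt r)^2+1}\Big)^2,\\
V(\gamma,r)&\triangleq r\log\Big(1+\gamma-\frac{\mathcal F(\gamma,r)}4\Big)
+\log\Big(1+\gamma r-\frac{\mathcal F(\gamma,r)}4\Big)-\frac{\mathcal F(\gamma,r)}{4\gamma}.
\end{align*}
We begin with the trace term in \eqref{eq:kl}. It is found by removing one row of $\mB$ and applying Proposition~\ref{prop:quad} to that row.

\begin{proposition}[proved in Appendix~\ref{app:trace}]\label{prop:trace}
For each $t>0$, the equation
\begin{equation}\label{eq:fixed}
g=t(1-g)(r-g)
\end{equation}
has exactly one solution in $(0,\min\{1,r\})$, namely $g(t)=\mathcal F(t,r)/(4t)$. Moreover, $g_n(t)\to g(t)$ almost surely and in $L^1$.
\end{proposition}

We can now state the main result, which contains \cite[Theorem 3]{cbw}. Since $\|\hat W_\lambda\|^2$ depends on $n$, we write it on the left of the limit.

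\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\lambda,\sigma>0$, almost surely $L_n(1/\lambda)\to V(1/\lambda,r)$ and
\[
\frac1nD(P^*_{\hat W|S}\|\pi)-\frac{\lambda}{2\sigma^2}\|\hat W_\lambda\|^2
\ \longrightarrow\ -\frac\lambda8\,\mathcal F\Big(\frac1\lambda,r\Big)+\frac12V\Big(\frac1\lambda,r\Big).
\]
\end{theorem}

\begin{proof}[Sketch of Proof]
We pass to the limit in $L_n(\gamma)=\int_0^\gamma g_n(t)\,dt/t$. By \eqref{eq:fixed}, taking $g$ as the variable of integration makes the integrand rational, and the integral equals $V(\gamma,r)$. Appendix~\ref{app:main} contains the complete argument.
\end{proof}

\begin{remark}
The condition $\E[\varepsilon f(\varepsilon)]=0$ is used once. Together with $\E[f(\varepsilon)]=0$, it makes the conditional mean of $\langle\vb,\vb'\rangle$ of order at most $p/d$. This is negligible against the fluctuations of order $\sqrt p$ when $p=o(d^2)$.
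\end{remark}

Theorem~\ref{thm:main} justifies the limits used in both over-parameterized criteria of \cite{cbw}. Their $\mathrm{BIC}^+$ replaces the right side of \eqref{eq:kl} by its limit, and their $\mathrm{BIC}^-$ does the same for $L_n(1/\lambda)$.

\section{Discussion}

\textbf{Comparison with the expansion methods.}
The proofs in \cite{pw,bp,ps} control moments or cumulants of all orders, and hence involve arbitrarily many rows and columns at once. Here the dependence among the entries is handled with two rows and one fourth moment. The activation appears only in Gaussian integrals of dimension at most two.

\smallskip\noindent
\textbf{Comparison with the concentration method.}
The shortest alternative we know combines the approach of \cite{llc,fw} with \cite{yaskov}. To reach Proposition~\ref{prop:quad}, it needs Gaussian concentration or a Poincar\'e inequality, a bound on $\|\mF\|_{\mathrm{op}}$, and an expansion of the covariance matrix of $\vb$ given $\mF$. It then covers Lipschitz activations, so a further approximation argument is needed for the class allowed in \cite{cbw}. Appendices~\ref{app:moments} and~\ref{app:quad} replace all four steps.

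\smallskip\noindent
\textbf{The log determinant.}
A proof through the limiting spectral distribution must also justify integrating the unbounded function $\log(1+x/\lambda)$, and must evaluate its integral against the Marchenko--Pastur density. Working with $g_n(t)$ for real $t>0$, we need neither the density nor any complex analysis.

\smallskip\noindent
\textbf{Scope.}
The works cited above prove more than Theorem~\ref{thm:main} requires. In particular, they describe the spectrum when $\E[\varepsilon f(\varepsilon)]\ne0$. That case lies outside \cite[Theorem 3]{cbw}, and we do not treat it.

\appendix

\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

Let $\E_*$ denote expectation given $\vx$ and $\vx'$. Under this conditioning, the pairs $(\langle\vx,\mF_j\rangle,\langle\vx',\mF_j\rangle)/\sqrt d$, $j=1,\dots,p$, are i.i.d.\ $\mathcal N(0,\mC)$, where
\[
\mC\triangleq\frac1d\begin{pmatrix}\|\vx\|^2&\langle\vx,\vx'\rangle\\ \langle\vx,\vx'\rangle&\|\vx'\|^2\end{pmatrix}.
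\]
So the coordinate pairs $(b_j,b_j')$ are also conditionally i.i.d. Put $\delta\triangleq\|\mC-\mI_2\|$. Each entry of $\mC-\mI_2$ is an average of $d$ centered i.i.d.\ variables, so \eqref{eq:iid} gives $\E\delta^8=O(d^{-4})$.

\paragraph{One coordinate.}
We claim that
\begin{equation}\label{eq:one}
\E_*b_1^8\le K,\qquad
|\E_*b_1^2-1|\le K\delta,\qquad
|\E_*(b_1b_1')^2-1|\le K\delta,\qquad
|\E_*b_1b_1'|\le K\delta^2 .
\end{equation}
If $h$ is square integrable for the standard Gaussian measure on $\R$ or $\R^2$, then by Cauchy--Schwarz
\begin{equation}\label{eq:dom}
\int|h(\vy)|\,e^{-\|\vy\|^2/3}d\vy
\le\Big(\int h(\vy)^2e^{-\|\vy\|^2/2}d\vy\Big)^{1/2}\Big(\int e^{-\|\vy\|^2/6}d\vy\Big)^{1/2}<\infty .
\end{equation}
A centered normal density with variance in $[\frac12,\frac32]$ is at most $e^{-y^2/3}$. Hence \eqref{eq:dom} with $h=f^8$ proves the first bound in \eqref{eq:one}, and the same bound for $b_1'$. It follows that the other three left sides are bounded by a constant, which proves \eqref{eq:one} when $\delta>\frac14$.

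Suppose that $\delta\le\frac14$. Then neither input is discarded, and the last three expectations in \eqref{eq:one} have the form
\[
H(\mC)=\int h(\vy)\varphi_{\mC}(\vy)\,d\vy,\qquad
h(u,v)=f(u)^2,\quad f(u)^2f(v)^2,\quad f(u)f(v),
\]
where $\vy=(u,v)$ and $\varphi_{\mC}$ is the density of $\mathcal N(0,\mC)$. On the ball $\|\mC-\mI_2\|\le\frac14$, the eigenvalues of $\mC$ lie in $[\frac34,\frac54]$. There $\varphi_{\mC}(\vy)$ and its first two derivatives in $\mC$ are bounded by a constant times $(1+\|\vy\|^4)e^{-2\|\vy\|^2/5}$, and hence by $Ke^{-\|\vy\|^2/3}$. By \eqref{eq:dom} we may differentiate under the integral, and $H$ has bounded first and second derivatives on the ball.

For the first two choices of $h$ we have $H(\mI_2)=1$, so $|H(\mC)-1|\le K\delta$. For the third, $H(\mI_2)=0$. The first derivatives of $\varphi_{\mC}$ at $\mC=\mI_2$ are multiples of $(u^2-1)\varphi_{\mI_2}$, $(v^2-1)\varphi_{\mI_2}$ and $uv\,\varphi_{\mI_2}$. Integrating these against $f(u)f(v)$ gives
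\[
\E[(\varepsilon^2-1)f(\varepsilon)]\,\E[f(\varepsilon)]=0
\qquad\text{or}\qquad
\big(\E[\varepsilon f(\varepsilon)]\big)^2=0 .
\]
Thus $\nabla H(\mI_2)=0$, and Taylor's theorem gives $|H(\mC)|\le K\delta^2$. This proves \eqref{eq:one}.

\paragraph{Summing the coordinates.}
By conditional independence and \eqref{eq:one},
\[
\E_*(\|\vb\|^2-p)^2\le p\,\E_*b_1^4+p^2(\E_*b_1^2-1)^2\le Kp+Kp^2\delta^2 .
\]
Taking expectations proves the first assertion.

For the second, let $\mu\triangleq\E_*b_1b_1'$ and write $\langle\vb,\vb'\rangle=Z+p\mu$, where $Z\triangleq\sum_j(b_jb_j'-\mu)$. By \eqref{eq:one} and Cauchy--Schwarz, the terms of $Z$ have conditional variance at most $1+K\delta$ and conditional fourth moment at most $K$. So \eqref{eq:iid} and \eqref{eq:one} give
\[
\E Z^4\le Kp+3p^2\,\E(1+K\delta)^2=(3+o(1))p^2,\qquad
\E(p\mu)^4\le Kp^4\,\E\delta^8=O(p^4/d^4)=o(p^2).
\]
The triangle inequality in $L^4$ finishes the proof. \qed

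\section{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

Let $\vz\sim\mathcal N(0,\mI_p)$ be independent of everything else, and define the fourth moment tensors
\[
\mT\triangleq\E[\vb^{\otimes4}\mid\mF],\qquad \mG\triangleq\E[\vz^{\otimes4}].
\]
Given $\mF$, the vectors $\vb$ and $\vb'$ are i.i.d., so $\|\mT\|^2=\E[\langle\vb,\vb'\rangle^4\mid\mF]$. For a fixed vector $\vv$ we have $\langle\vv^{\otimes4},\mG\rangle=\E\langle\vv,\vz\rangle^4=3\|\vv\|^4$. Hence $\langle\mT,\mG\rangle=3\E[\|\vb\|^4\mid\mF]$ and $\|\mG\|^2=3\E\|\vz\|^4=3p(p+2)$. Expanding the square,
\begin{equation}\label{eq:square}
\E\|\mT-\mG\|^2=\E\langle\vb,\vb'\rangle^4-6\,\E\|\vb\|^4+3p(p+2).
\end{equation}
By Proposition~\ref{prop:moments}, $\E\|\vb\|^4=(1+o(1))p^2$ and the right side is at most $(3-6+3+o(1))p^2$. Therefore $\E\|\mT-\mG\|=o(p)$.

Now write $\mA=\mA_0+a\mI_p$ with $a=\tr\mA/p$. Then $|a|\le1$, $\tr\mA_0=0$ and $\|\mA_0\|^2\le\|\mA\|^2\le p$. The Gaussian fourth moment formula gives $\langle\mG,\mA_0\otimes\mA_0\rangle=(\tr\mA_0)^2+2\|\mA_0\|^2\le2p$. Since $\|\mA_0\otimes\mA_0\|=\|\mA_0\|^2$, Cauchy--Schwarz yields
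\[
\E\big[(\vb^\top\mA_0\vb)^2\mid\mA,\mF\big]=\langle\mT,\mA_0\otimes\mA_0\rangle\le2p+p\,\|\mT-\mG\| .
\]
Finally, $\vb^\top\mA\vb-\tr\mA=\vb^\top\mA_0\vb+a(\|\vb\|^2-p)$, so
\[
\E\big|\vb^\top\mA\vb-\tr\mA\big|\le\big(2p+p\,\E\|\mT-\mG\|\big)^{1/2}+\E\big|\|\vb\|^2-p\big|=o(p).
\]
This bound does not depend on $\mA$. \qed

\section{Proof of Proposition~\ref{prop:trace}}\label{app:trace}

Fix $t>0$ and write $g_n=g_n(t)$. Since $\mM$ has rank at most $\min\{n,p\}$, we have $0\le g_n\le\min\{1,p/n\}$. Put $\vv_i\triangleq\sqrt{t/n}\;\vb(\vx_i)$, so that $t\mM=\sum_i\vv_i\vv_i^\top$, and let
\[
\mR\triangleq(\mI_p+t\mM)^{-1},\qquad
\mR_i\triangleq(\mI_p+t\mM-\vv_i\vv_i^\top)^{-1},\qquad
q_i\triangleq\vv_i^\top\mR_i\vv_i\ge0 .
\]
The Sherman--Morrison identity states that $\mR=\mR_i-\mR_i\vv_i\vv_i^\top\mR_i/(1+q_i)$. Together with $0\preceq\mR_i\preceq\mI_p$, it gives
\begin{equation}\label{eq:sm}
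\vv_i^\top\mR\vv_i=\frac{q_i}{1+q_i},\qquad
0\le\tr\mR_i-\tr\mR=\frac{\vv_i^\top\mR_i^2\vv_i}{1+q_i}\le1 .
\end{equation}

\paragraph{Concentration.}
By \eqref{eq:sm}, setting a row of $\mB$ to zero lowers $ng_n=p-\tr\mR$ by an amount in $[0,1]$. So replacing a row changes $ng_n$ by at most $1$. The same holds for a column, because $ng_n$ depends on $\mB$ only through its nonzero singular values. The vector $\vx_i$ affects only row $i$, and $\mF_j$ affects only column $j$. Hence
\begin{equation}\label{eq:bd}
\text{replacing one of }\vx_1,\dots,\vx_n,\mF_1,\dots,\mF_p\text{ changes }g_n(t)\text{ by at most }1/n .
\end{equation}
By Lemma~\ref{lem:mcd} and Borel--Cantelli, $g_n-\E g_n\to0$ almost surely. As $g_n$ is bounded, this also holds in $L^1$.

\paragraph{The mean.}
Taking the trace of $\mI_p-\mR=t\mM\mR$ and using \eqref{eq:sm} and symmetry among the rows, we get
\[
\E g_n=\frac1n\sum_{i=1}^n\E\big[\vv_i^\top\mR\vv_i\big]=\E\Big[\frac{q_1}{1+q_1}\Big].
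\]
The input $\vx_1$ is independent of $(\mR_1,\mF)$. We apply Proposition~\ref{prop:quad}, then \eqref{eq:sm}, then the concentration of $g_n$. With errors that tend to zero in $L^1$,
\[
q_1=\frac tn\tr\mR_1+o(1)=t\Big(\frac pn-g_n\Big)+o(1)=t\Big(\frac pn-\E g_n\Big)+o(1).
\]
The map $q\mapsto q/(1+q)$ is $1$-Lipschitz on $[0,\infty)$. So every limit point $g\in[0,\min\{1,r\}]$ of $\E g_n$ satisfies $g=t(r-g)/(1+t(r-g))$, which rearranges to \eqref{eq:fixed}.

Let $\alpha\triangleq1+t(1+r)$. The quadratic $t(1-g)(r-g)-g=tg^2-\alpha g+tr$ is positive at $0$ and negative at $\min\{1,r\}$. Its only root between these points is therefore its smaller root,
\[
\frac{\alpha-\sqrt{\alpha^2-4t^2r}}{2t}
=\frac{\big(\sqrt{\alpha+2t\sqrt r}-\sqrt{\alpha-2t\sqrt r}\,\big)^2}{4t}
=\frac{\mathcal F(t,r)}{4t}.
\]
Thus $\E g_n$ converges to this value, and the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

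Let $\gamma=1/\lambda$. Applying $\log(1+\gamma s)=\int_0^\gamma\frac{s}{1+ts}\,dt$ to each eigenvalue $s$ of $\mM$ gives
\[
L_n(\gamma)=\int_0^\gamma\frac{g_n(t)}t\,dt .
\]
The integrand lies between $0$ and $\tr\mM/n$. Hence, by Proposition~\ref{prop:moments},
\begin{equation}\label{eq:bound}
0\le\E g_n(t)/t\le\E\|\vb\|^2/n\le K\qquad\text{for all }t>0 .
\end{equation}

\paragraph{Passing to the limit.}
For $n$ so large that $n^{-2}<\gamma$, let $J_n\triangleq\int_{n^{-2}}^\gamma g_n(t)\,dt/t$. The remainder $L_n(\gamma)-J_n$ is nonnegative, and by \eqref{eq:bound} its mean is at most $Kn^{-2}$. These means are summable, so the remainder tends to zero almost surely.

By \eqref{eq:bd}, replacing one $\vx_i$ or one $\mF_j$ changes $J_n$ by at most $\log(\gamma n^2)/n$. Lemma~\ref{lem:mcd} gives
\[
\mathbb P(|J_n-\E J_n|\ge s)\le2\exp\Big(-\frac{2s^2n^2}{(n+p)\log^2(\gamma n^2)}\Big).
\]
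This is summable for each $s>0$, so $J_n-\E J_n\to0$ almost surely. By Proposition~\ref{prop:trace}, \eqref{eq:bound} and dominated convergence, $\E J_n\to\int_0^\gamma g(t)\,dt/t$. Therefore $L_n(\gamma)$ converges almost surely to this integral.

\paragraph{Evaluating the integral.}
By \eqref{eq:fixed}, the function $y=g(t)$ is the inverse of the increasing bijection $t=y/((1-y)(r-y))$ from $(0,\min\{1,r\})$ to $(0,\infty)$. Thus $dt/t=\big(\frac1y+\frac1{1-y}+\frac1{r-y}\big)dy$. Writing $g=g(\gamma)$, we obtain
\begin{equation}\label{eq:int}
\int_0^\gamma\frac{g(t)}t\,dt
=\int_0^{g}\Big(\frac r{r-y}+\frac1{1-y}-1\Big)dy
=r\log\frac r{r-g}+\log\frac1{1-g}-g .
\end{equation}
From \eqref{eq:fixed} and $\gamma g=\mathcal F(\gamma,r)/4$,
\[
\frac r{r-g}=1+\gamma(1-g)=1+\gamma-\frac{\mathcal F(\gamma,r)}4,\qquad
\frac1{1-g}=1+\gamma(r-g)=1+\gamma r-\frac{\mathcal F(\gamma,r)}4 .
\]
So \eqref{eq:int} equals $V(\gamma,r)$, and $L_n(1/\lambda)\to V(1/\lambda,r)$ almost surely. Proposition~\ref{prop:trace} gives $g_n(1/\lambda)\to\frac\lambda4\mathcal F(1/\lambda,r)$ almost surely. As shown at the start of Section~\ref{sec:quad}, both limits also hold for the original feature matrix. Substituting them into \eqref{eq:kl} proves the theorem. \qed

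\end{document}
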